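# Index Coding with Random Side Information Repositories: How Many Users Does the Gain Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $n$ users attached to $k$ caching helpers. Each user requests a distinct file that is missing from its own helper, and every other helper holds that file independently with probability $p$. When $n$ is very large, XOR coloring shortens the broadcast by a factor of about $kp$, which is optimal. It is known to need exponentially many users to do so. We ask whether better index codes remove this requirement.

For vector linear codes of any block length over a field of characteristic zero, they do not. If $p\to0$ and $kp\to\infty$, the best gain is $\min\{kp,\log_{1/p}n\}+o(kp)$, and XOR coloring attains it. For fixed $p$, a gain of order $k$ requires $n=2^{\Omega(k)}$.

For arbitrary codes, including binary and non-linear ones, we prove a weaker but superpolynomial bound. If $p=k^{-a}$ with $0<a<1$, any constant fraction of the gain $kp$ requires $n\ge k^{\Omega((\log\log k)^2)}$.

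The converses depend only on how many helpers two requested files have in common. A binary Reed–Muller construction shows that this parameter alone cannot give an exponential bound for all codes.

## I. Introduction

Caching helpers were proposed as a way of serving popular video locally [2]. Shanmugam, Dimakis and Caire [1] observed that helpers remain useful when every request is a cache miss. A file that one helper lacks may be stored at another, so the caches act as side information for an index code [3].

They showed that the best XOR coloring scheme can be computed in time polynomial in the number of users when the number of helpers is constant. They also simulated the vector version of the scheme on random caches, where up to $8$ helpers and $600$ users gave a gain of about $2.4$. They left the treatment of general linear codes open.

The simulation raises the question of how the gain grows when helpers are added. Suppose each of $k$ helpers stores a random fraction $p$ of the library. With unlimited users the gain is about $kp$. With finitely many users, XOR coloring falls short because large cliques are rare in the side information graph. A general index code does not need cliques, and on specially constructed instances algebraic codes are far shorter than any clique cover [9]. It is therefore conceivable that a better code reaches the gain $kp$ with only polynomially many users.

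The same question is the subpacketization problem of decentralized coded caching. Regard each helper as a receiver with a cache, and its $F=n/k$ users as the missing packets of the file that the receiver wants. The number of users needed then becomes the number of packets into which a file must be split.

**Prior Work:** Maddah-Ali and Niesen [4] showed that random caches give a gain of about $kp$ as $F\to\infty$, and their rate is optimal in that limit [5]. The converse is the acyclic subgraph bound of [3]. That bound is met as $F\to\infty$, so it does not explain why a large $F$ should be needed.

The closest result to ours is by Shanmugam, Ji, Tulino, Llorca and Dimakis [6]. They proved that a gain of $4g/3$ requires $F$ of order at least $(g/k)(1/p)^{g-1}$, and they gave a nearly matching scheme. Their converse covers only clique cover delivery. Improved delivery schemes for finite $F$ appear in [7].

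For one user per helper, Golovnev, Regev and Weinstein [8] determined the order of the best scalar linear code by counting low rank matrices. Such a count breaks down when the block length or the number of users per helper is large, because the code then has more parameters than the instance has random bits. We know of no earlier converse showing that random caches require superpolynomial $F$ beyond clique cover delivery.

Our linear converse uses the scaling method for design matrices [11], [12], its block version [13], and a second moment estimate in the spirit of Forster [14]. Our general converse works with the polymatroid of a code, as in [10].

**Our Contributions:** Write $\mu=kp$, and let $H_2$ be the binary entropy function. The statements about random caches hold with high probability as $k\to\infty$.

1. *Linear codes in characteristic zero, small caches.* If $p\to0$ and $\mu\to\infty$, the best gain over all block lengths is $\min\{\mu,\log_{1/p}n\}+o(\mu)$. XOR coloring attains it (Theorem 3).
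2. *Linear codes in characteristic zero, fixed $p$.* The gain is $O(\sqrt{k\log n})$. The threshold for the full gain $\mu$ is $n=2^{(H_2(p)+o(1))k}$, the same as for XOR coloring (Theorem 4).
3. *All codes, small caches.* If $p\to0$ and $\mu\to\infty$, a constant fraction of the gain $\mu$ requires $F\ge(1/p)^{\Omega((\ln\ln\nu)^2)}$, where $\nu=\min\{\mu,1/p\}$ (Theorem 6).
4. *A limit of the method.* There are non-random instances in which each packet involves $t$ helpers, two packets share $O(\log t)$ helpers, and a binary vector linear code has gain $\Omega(t)$. In characteristic zero the same instances allow only a gain of $O(\log t)$ (Theorem 7).

The main new tool is Lemma 3, which gives the third result. It compares the removal of whole helpers with the independent removal of packets, for an arbitrary polymatroid. We do not prove an exponential bound over a fixed finite field.

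## II. Problem Definition

We use the canonical form of [1], in which every user has one helper. A user is identified with the packet it requests.

**Problem 1** (*Index Coding with Disjoint Helpers*). A set $\Omega$ of $n$ users is partitioned into sets $C_1,\dots,C_k$. Helper $j$ stores the packets in a set $S_j\subseteq\Omega\setminus C_j$. Every user in $C_j$ must recover its packet, without error, from the broadcast and the packets in $S_j$.

**Definition 1.** The *rate* of a code is the length of the broadcast divided by the length of a packet. Its *gain* is $n$ divided by its rate. In a *linear code of block length $\ell$*, each packet consists of $\ell$ field elements, and the encoder and decoders are linear. Let $g_0$ be the supremum of the gain over all linear codes over fields of characteristic zero. Let $g_{\rm XOR}$ be the gain of the best XOR coloring scheme, that is, of the best clique cover. ◊

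A clique cover yields a linear code over every field, so $g_{\rm XOR}\le g_0$.

**Definition 2.** Put $B_j=C_j\cup S_j$. The *footprint* of user $v$ is $T_v=\{j:v\in B_j\}$. It consists of the user's own helper $h(v)$ and the helpers that store packet $v$. The *overlap* of the instance is $\max_{u\ne v}|T_u\cap T_v|$. ◊

**Problem 2** (*Random caches*). Every $C_j$ has $F$ users, so $n=kF$. Each $v\notin C_j$ belongs to $S_j$ independently with probability $p$.

Limits are taken as $k\to\infty$, with $p$ and $F$ depending on $k$. We write w.h.p. for "with probability tending to one". Three simple facts will be useful.

- Deleting users does not increase the optimal rate, since their packets can be set to zero. For an upper bound on the gain, we may therefore delete $o(n)$ users at the cost of a factor $1+o(1)$.
- In Problem 2, $|T_u\cap T_v|$ is at most $2$ plus a variable dominated by $\mathrm{Bin}(k,p^2)$. Hence, for every integer $s\ge1$,
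$$\Pr\big[\,|T_u\cap T_v|\ge s+2\,\big]\le\binom ks p^{2s}\le\min\{(kp^2)^s,\ (ekp^2/s)^s\}.\tag{1}$$
- Order the helpers at random. The users $v$ for which $h(v)$ comes first in $T_v$ induce an acyclic side information graph. By [3], every code has rate at least $\sum_v1/|T_v|$. Thus, if $\mu\to\infty$, w.h.p. no code has gain above $(1+o(1))\mu$.

## III. Linear Codes in Characteristic Zero

The coefficients of a linear code generate a finitely generated field. In characteristic zero this field embeds in $\mathbb C$, so we may work over $\mathbb C$.

Fix a code of block length $\ell$ with $r$ transmitted symbols. Put $N=n\ell$, so that the gain is $g=N/r$. We view $N\times N$ matrices as arrays of $\ell\times\ell$ blocks indexed by users. The symbol $\|\cdot\|$ denotes the Frobenius norm.

The following lemma is a case of the block scaling of [13]. We include a direct proof.

**Lemma 1.** There are orthogonal projections $Q_1,\dots,Q_k$ on $\mathbb C^N$ such that:

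1. $Q_j$ has rank $|C_j|\ell$, and $(Q_j)_{uv}=0$ unless $u,v\in B_j$;
2. $G=\sum_jQ_j$ has rank at most $r$, and $G_{vv}=I$ for every $v$.

*Proof.* The decoders at helper $j$ give a $|C_j|\ell\times N$ matrix $M_j$ whose rows lie in the row space of the encoder. Its columns vanish outside $B_j$ and form an identity matrix on $C_j$. For a positive definite block diagonal matrix $A=\bigoplus_vA_v$, define
$$\Phi(A)=\sum_j\ln\det(M_jAM_j^*)-\ln\det A .$$
Helpers without users are omitted from the sum and given $Q_j=0$. Since $M_jAM_j^*\succeq\bigoplus_{v\in C_j}A_v$, we have $\Phi\ge0$.

Let $Q_j$ be the projection onto the range of $A^{1/2}M_j^*$. These projections have all the stated properties, except possibly $G_{vv}=I$. Put $\Delta=I-\bigoplus_vG_{vv}$, which has operator norm at most $k$. Let $s=1/(2k)$ and $A'=A^{1/2}(I+s\Delta)A^{1/2}$.

For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. Therefore
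$$\Phi(A')-\Phi(A)\le s\sum_j\operatorname{tr}(Q_j\Delta)-s\operatorname{tr}\Delta+s^2\|\Delta\|^2=-(s-s^2)\|\Delta\|^2 .$$
It follows that $\Delta\to0$ along any sequence on which $\Phi$ tends to its infimum. Pass to a subsequence on which all the projections converge. The ranks and zero blocks of the $Q_j$, and the bound on the rank of $G$, are preserved in the limit. ∎

**Theorem 1.** An instance with overlap at most $\lambda$ has $g_0\le\lambda+1$.

*Proof.* We have $\operatorname{tr}G=N$ and $\operatorname{rank}G\le r$, so $\|G\|^2\ge N^2/r=gN$. For $u\ne v$, at most $\lambda$ of the blocks $(Q_j)_{uv}$ are non-zero. By the Cauchy–Schwarz inequality,
$$\|G\|^2\le N+\lambda\sum_j\|Q_j\|^2=(1+\lambda)N.\qquad∎$$

For scalar codes with one user per helper, this is essentially the design matrix argument of [12]. What matters here is that the bound depends on neither $\ell$ nor the sizes $|C_j|$.

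When $p$ is fixed, any two random footprints share about $kp^2$ helpers. The next theorem removes this common part.

**Theorem 2.** Let $0<p<1$, $\delta=1-p$ and $y_v=\mathbf 1_{T_v}-p\mathbf 1\in\mathbb R^k$. If $\xi\ge0$ and $\langle y_u,y_v\rangle\le\xi$ for all $u\ne v$, then
$$g_0\le16\,\xi/\delta^2+6\sqrt{k/\delta^3}.$$

*Proof.* Put $\theta=\delta/2$. Let $\Pi$ be the projection onto the eigenvectors of $G$ with eigenvalue at least $\theta g$. Then
$$\operatorname{tr}\Pi\le r,\qquad \Pi_{vv}\preceq I/(\theta g),\qquad \tau:=\operatorname{tr}(\Pi G)\ge N-r\theta g=(1-\theta)N .$$

Let $R_j=\Pi Q_j\Pi$. The ranks of these matrices sum to at most $N$, their traces sum to $\tau$, and their eigenvalues lie in $[0,1]$. Hence
$$(1-\theta)\tau\le\tau^2/N\le\sum_j\|R_j\|^2\le N .$$

Let $P_j$ be the coordinate projection onto $B_j$, and put $Y_j=P_j-pI$. Since $P_j\succeq Q_j$, we have $\operatorname{tr}(P_jR_j)\ge\operatorname{tr}(Q_jR_j)=\|R_j\|^2$. Thus
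$$\sum_j\operatorname{tr}(\Pi Y_j\Pi\,R_j)\ge(1-\theta-p)\tau\ge\delta N/4 .$$
The Cauchy–Schwarz inequality now gives $\sum_j\|\Pi Y_j\Pi\|^2\ge\delta^2N/16$.

On the other hand, since $\langle y_v,y_v\rangle\le k$,
$$\sum_j\|\Pi Y_j\Pi\|^2=\sum_{u,v}\langle y_u,y_v\rangle\|\Pi_{uv}\|^2\le\frac Ng\Big(\frac{k}{\theta g}+\xi\Big).$$
Comparing the two estimates gives $g^2\le16\xi g/\delta^2+32k/\delta^3$, which implies the claim. ∎

**Remark:** For a given instance and given $\ell$ and $r$, a linear code is a solution of a system of polynomial equations with integer coefficients. By the Nullstellensatz, parameters excluded by Theorem 1 or 2 are also excluded over all fields outside a finite set of characteristics. That set may depend on the instance and on $\ell$.

## IV. Random Caches and XOR Coloring

For achievability we use the scheme of [6], which trims all footprints to a common size before coding.

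**Lemma 2.** Fix $\eta>0$, and let $\mu\to\infty$. Suppose that $s$ is an integer with $1\le s\le(1-\eta)\mu$ and $F/\big(s^2\binom ks\big)\to\infty$. Then w.h.p. $g_{\rm XOR}\ge(1-o(1))s$.

*Proof.* Each user $v$ with $|T_v|\ge s$ picks a uniformly random $s$-subset $T\subseteq T_v$ containing $h(v)$, and joins the queue $(h(v),T)$. Put $a=F/\binom{k-1}{s-1}$. For each $s$-set $T$, send $\lceil a\rceil$ XORs. The $i$-th XOR combines the $i$-th packets of the queues $(j,T)$, $j\in T$, and these packets form a clique. This takes $(1+o(1))n/s$ transmissions. All remaining packets are sent uncoded.

By symmetry, each of the $n/a$ queues has a binomial length with mean at most $a$. Its expected overflow is at most $\sqrt a$, so the expected total overflow is at most $n/\sqrt a=o(n/s)$. By the Chernoff bound, the expected number of users with $|T_v|<s$ is $ne^{-\Omega(\mu)}=o(n/s)$. Markov's inequality completes the proof. ∎

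**Theorem 3.** In Problem 2, let $p\to0$ and $\mu\to\infty$. Then w.h.p. both $g_{\rm XOR}$ and $g_0$ are equal to
$$\min\{\mu,\ \log_{1/p}n\}+o(\mu).$$

*Proof.* By passing to subsequences, assume that $(\log_{1/p}n)/\mu\to\rho\in[0,\infty]$. Fix a small $\eta>0$.

For the upper bound, delete the users with $|T_v|>(1+\eta)\mu$. W.h.p. there are $o(n)$ of them, so Theorem 1 gives $g_0\le(1+\eta+o(1))\mu$.

If $\rho<1$, put $s=\lceil(\rho+\eta)\mu\rceil$. Delete every user whose footprint shares at least $s+2$ helpers with another footprint. By (1), the expected fraction deleted is at most
$$n(ep/\eta)^s\le\exp\big(-(\eta-o(1))\,\mu\ln(1/p)\big)\to0 .$$
Theorem 1 then gives $g_0\le(\rho+\eta+o(1))\mu$.

For the lower bound, we may assume $\rho>0$. Put $s=\lfloor(1-\eta)\min\{\rho,1\}\mu\rfloor$. Since $k/s=\Theta(1/p)$, we have $\ln\big(s^2\binom ks\big)\le(1+o(1))s\ln(1/p)$. Also $\ln F=\ln n-\ln k$, and $\ln k=o(\mu\ln(1/p))$. Hence Lemma 2 applies. Letting $\eta\to0$ proves the theorem. ∎

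**Theorem 4.** In Problem 2, fix $p\in(0,1)$ and suppose that $(\log_2n)/k\to\rho\in[0,\infty]$. The following hold w.h.p.

1. $g_0=O(\sqrt{k\ln n})$. Both $g_0$ and $g_{\rm XOR}$ are $o(k)$ if $\rho=0$, and both are $\Theta(k)$ if $\rho>0$.
2. If $\rho>H_2(p)$, then $g_{\rm XOR}\ge(1-o(1))\mu$.
3. If $\rho<H_2(p)$, then $g_0\le(1-\varepsilon)\mu$ for some $\varepsilon=\varepsilon(p,\rho)>0$.

*Proof.* Apart from the coordinates $h(u)$ and $h(v)$, the inner product $\langle y_u,y_v\rangle$ is a sum of independent terms. Each term has mean zero and lies in an interval of length at most one. By Hoeffding's inequality and a union bound, w.h.p. Theorem 2 applies with $\xi=2+\sqrt{2k\ln n}$. This proves the first bound. Theorem 1 always gives $g_0\le k+1$.

The lower bounds in parts 1 and 2 follow from Lemma 2 and $\binom ks\le2^{kH_2(s/k)}$. For part 1, take $s$ to be a small constant multiple of $k$. For part 2, take $s=\lfloor(1-\eta)\mu\rfloor$ and let $\eta\to0$.

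For part 3, call a set *typical* if its size is within $\eta\mu$ of $\mu$. Delete the $o(n)$ users whose footprints are not typical. Two typical sets that share at least $(1-\eta)\mu$ elements differ in at most $4\eta\mu$ elements.

Given $T_u$, at most $2^{kH_2(4\eta p)}$ sets are this close to it. Each typical set equals $T_v$ with probability at most $2^{-k(H_2(p)-O(\eta))}$. For small $\eta$, the probability that a given user has such a partner therefore tends to zero. Delete the users that have one, and apply Theorem 1 with $\lambda=(1-\eta)\mu$. ∎

**Remark:** Adding side information cannot reduce the gain. The upper bounds of Theorems 3 and 4, and of Theorem 6 below, therefore remain valid when each packet is cached at each helper independently with its own probability, at most $p$.

## V. Extension to Arbitrary Codes

In this section the code is arbitrary. Throughout, $t$ is an upper bound on the footprint sizes, and the integer $\lambda$ is an upper bound on the overlap. The acyclic bound gives $g\le t$. We show that a small overlap forces $g=o(t)$.

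A *polymatroid* on a finite set $A$ is a monotone submodular function $f$ on the subsets of $A$ with $f(\emptyset)=0$. We write $f(X\mid X')=f(X\cup X')-f(X')$. For $A\subseteq\Omega$, the *link* of $f$ at helper $j$ is the polymatroid on $A\cap B_j$ given by
$$f_j(X)=f(X\mid A\setminus B_j).$$

We compare two ways of removing packets.

- *Removal by helpers.* Each helper has an independent exponential clock of rate $1/t$. Let $W_x$ be the set of packets $v$ such that no clock in $T_v$ has rung by time $x$.
- *Independent removal.* Let $Z_\sigma$ contain each packet independently with probability $e^{-\sigma}$, independently of the clocks.

Fix $0<\alpha\le1/2$ and $L\ge1$. Let $m(d\sigma)=\alpha\sigma^{\alpha-1}d\sigma$, and define
$$\mathcal D(f)=\int_0^\infty\mathbb E f(A\cap W_x)\,dx,\qquad \mathcal I(f)=\int_0^L\mathbb E f(A\cap Z_\sigma)\,m(d\sigma).$$

The set $A\cap W_x$ is a Markov chain in which each $B_j$ is removed at rate $1/t$. Therefore
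$$-\frac d{dx}\mathbb E f(A\cap W_x)=\frac1t\sum_j\mathbb E f\big(A\cap W_x\cap B_j\ \big|\ (A\cap W_x)\setminus B_j\big).\tag{2}$$
By submodularity, the $j$-th term is at least $\mathbb E f_j(A\cap B_j\cap W_x)$. Integrating over $x$ gives
$$f(A)\ge\frac1t\sum_j\mathcal D(f_j).\tag{3}$$

The next lemma says that removal by helpers cannot destroy a polymatroid much faster than independent removal does. Put $\kappa=\pi\alpha/\sin(\pi\alpha)$, and define
$$K_{\lambda+1}=1,\qquad K_c=\kappa K_{c+1}+cL/t\quad(1\le c\le\lambda).$$

**Lemma 3.** Let $J$ be a set of $c$ helpers, where $1\le c\le\lambda+1$. Let $A$ be a set of users whose footprints all contain $J$. Then every polymatroid $f$ on $A$ satisfies $\mathcal I(f)\le K_c\,\mathcal D(f)$.

*Proof.* See the appendix. ∎

**Theorem 5.** Let a code have gain $g$ on an instance with footprint sizes at most $t$ and overlap at most $\lambda$. If $0<\alpha\le1/2$ and $1\le L\le\ln(g/2)$, then
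$$g\le2\,(t+\lambda^2L)\,e^{2\lambda\alpha^2}L^{-\alpha}.$$

*Proof.* Let the packets $X_v$ be independent and uniform, and let $Y$ be the broadcast. Measure entropy in packets, and put $f(A)=H(Y\mid X_{\Omega\setminus A})$. This is a polymatroid on $\Omega$ with $f(\Omega)\le n/g$. Decodability gives
$$f_j(C_j)=I(X_{C_j};Y\mid X_{S_j})=|C_j| .$$

Let $Z=Z_L$. We first show that this sparse random set retains much of each link. By submodularity,
$$|C_j|=f_j(C_j)\le f_j(Z\cap B_j)+\sum_{v\in C_j}f(v\mid Z).$$
The error terms are bounded as in the area theorem for erasure codes [15]:
$$\sum_v\mathbb E f(v\mid Z)\le e^L\,\mathbb E\sum_{v\in Z}f(v\mid Z\setminus\{v\})\le e^L\,\mathbb E f(Z)\le e^Ln/g\le n/2 .$$
Hence $\sum_j\mathbb E f_j(Z\cap B_j)\ge n/2$. The measure $m$ gives mass $L^\alpha$ to $[0,L]$, and the integrand of $\mathcal I$ is non-increasing. Thus $\sum_j\mathcal I(f_j)\ge L^\alpha n/2$.

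Apply (3), and then Lemma 3 with $J=\{j\}$:
$$\frac ng\ge f(\Omega)\ge\frac1{tK_1}\sum_j\mathcal I(f_j)\ge\frac{L^\alpha n}{2tK_1}.$$

The recursion gives $K_1\le\kappa^\lambda(1+\lambda^2L/t)$. By the product formula for the sine, $(\ln\kappa)/\alpha^2$ increases with $\alpha$. Its value at $\alpha=1/2$ is $4\ln(\pi/2)<2$, so $\kappa\le e^{2\alpha^2}$. ∎

**Corollary 1.** Fix $0<\gamma\le1$ and $0<b<1/(8\ln(4/\gamma))$. For all large $t$, an instance with footprint sizes at most $t$ and overlap at most $b(\ln\ln t)^2$ has no code of gain at least $\gamma t$.

*Proof.* Suppose such a code exists. Take $L=\frac12\ln t$, $\lambda=\lfloor b(\ln\ln t)^2\rfloor$ and $\alpha=(\ln L)/(4\lambda)$. For large $t$, the hypotheses of Theorem 5 hold and $\lambda^2L\le t$. Hence
$$\gamma\le4\exp\Big(-\frac{(\ln L)^2}{8\lambda}\Big)=4\exp\Big(-\frac1{8b}+o(1)\Big),$$
which contradicts the choice of $b$. ∎

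**Theorem 6.** For every $0<\gamma\le1$ there is a constant $b'>0$ with the following property. In Problem 2, let $p\to0$ and $\mu\to\infty$, and put $\nu=\min\{\mu,1/p\}$. If
$$F\le(1/p)^{\,b'(\ln\ln\nu)^2},$$
then w.h.p. every code has gain less than $\gamma\mu$.

*Proof.* Keep only $k'=\min\{k,\lfloor p^{-3/2}\rfloor\}$ helpers and their users. The result is again an instance of Problem 2. Put $t=2k'p$. For large $k$ we have $\sqrt\nu\le t\le2\nu$, so $\ln\ln t\sim\ln\ln\nu$.

Let $s=\lceil4\log_{1/p}F\rceil+7$. Since $k'p^2\le p^{1/2}$, inequality (1) shows that the overlap exceeds $s+1$ with probability at most
$$(k'F)^2p^{s/2}\le p^{1/2}\to0 .$$
Now delete the users whose footprints have more than $t$ elements. W.h.p. they form a vanishing fraction.

A code of gain at least $\gamma\mu$ for the original instance has rate at most $F/(\gamma p)$. On the remaining instance its gain is at least $(1-o(1))\gamma k'p\ge\gamma t/3$. That instance has overlap at most $4b'(\ln\ln\nu)^2+9$. For small enough $b'$, this contradicts Corollary 1 with $\gamma/3$ in place of $\gamma$. ∎

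In particular, let $p=k^{-a}$ with $0<a<1$. The gain available as $n\to\infty$ is $k^{1-a}$. With polynomially many users, every code has gain $o(k^{1-a})$.

## VI. A Binary Code with Small Overlap

In characteristic zero, a gain of order $t$ requires an overlap of order $t$. For general codes, Corollary 1 only requires an overlap of order $(\ln\ln t)^2$. We now show that a large gap between the two cases is real.

The construction uses a fact familiar from the Razborov–Smolensky method [16]. Slightly raising the degree of a Reed–Muller code in many variables changes its dimension only slightly.

**Theorem 7.** For infinitely many $t$, there is an instance with footprint sizes $t$ and overlap at most $8\ln t$ on which a binary vector linear code has gain at least $2^{-26}t$. On the same instance, $g_0\le8\ln t+1$.

*Proof.* Let $d$ be a multiple of $8$, and put $q=8^d$. Let $u_i$ be the probability that a sum of $d$ independent uniform variables on $\{0,\dots,q-1\}$ is at most $i(q-1)$.

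We have $u_{d/8}\ge8^{-d}$, and Hoeffding's inequality gives $u_{d/4}\le e^{-d/8}$. Some $i$ with $d/8\le i<d/4$ therefore satisfies $u_{i+1}\le8^8u_i$. Put $t=\lceil1/u_i\rceil$, so that $e^{d/8}\le t\le q$.

*Helpers.* Choose $t$ distinct elements $a\in\mathbb F_q$. The helpers are the hyperplanes
$$\Gamma=\Big\{z\in\mathbb F_q^{d+1}:\ \sum_{j=0}^da^jz_j=e\Big\},\qquad e\in\mathbb F_q,$$
for these values of $a$. Every point lies on $t$ of them. Two distinct points share at most $d\le8\ln t$, because a non-zero polynomial of degree at most $d$ has at most $d$ roots.

*Users.* On each $\Gamma$, the polynomials of degree at most $i(q-1)$ form a Reed–Muller code of dimension $u_i|\Gamma|$. Every translate within $\Gamma$ of an information set of this code is again an information set. Choose a uniformly random translate $I_\Gamma$ independently for each $\Gamma$.

A point lies in some $I_\Gamma$ with probability $1-(1-u_i)^t>1/2$. Fix a choice that covers at least half of the points, and let the covered points be the users. Attach each user $z$ to one helper $\Gamma$ with $z\in I_\Gamma$. Store its packet $x_z\in\mathbb F_q$ at the other $t-1$ helpers through $z$.

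*Code.* Transmit $\sum_z\psi(z)x_z$ for every monomial $\psi$ with individual degrees below $q$ and total degree at most $(i+1)(q-1)$. There are at most $u_{i+1}q^{d+1}$ such monomials. The gain is therefore at least $1/(2\cdot8^8u_i)\ge2^{-26}t$.

*Decoding.* For a user $z$ attached to $\Gamma$, choose a polynomial $\psi$ of degree at most $i(q-1)$ that equals $1$ at $z$ and vanishes on the rest of $I_\Gamma$. The indicator function of $\Gamma$ has degree $q-1$. The user can therefore compute $\sum_{z'\in\Gamma}\psi(z')x_{z'}$ from the broadcast. Every non-zero term other than $x_z$ involves a packet stored at $\Gamma$.

Since $q$ is a power of two, this is a binary vector linear code. The bound on $g_0$ follows from Theorem 1. ∎

## VII. Conclusion

We studied how many users are needed before random caches at $k$ helpers deliver their coding gain. In characteristic zero, vector linear codes need exponentially many. For small caches they gain no more than XOR coloring, up to $o(kp)$. For fixed $p$ they have the same threshold for the full gain. For caches of polynomially small relative size, every code needs superpolynomially many users to achieve a constant fraction of the gain.

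Three questions remain open. The first is whether the exponential bound holds for binary codes on random caches. By Theorem 7, a proof would have to use more than the overlap. The second is the least overlap that permits a gain of order $t$ for general codes, which we have placed between $(\ln\ln t)^2$ and $\ln t$ up to constants. The third is whether the bound $O(\sqrt{k\log n})$ for fixed $p$ can be improved to $O(\log n)$.

## Appendix: Proof of Lemma 3

We use downward induction on $c$.

Suppose first that $c=\lambda+1$. Then $A$ has at most one element. If $A=\{v\}$, we have $\mathcal D(f)=f(v)\,t/|T_v|\ge f(v)$. We also have
$$\mathcal I(f)\le f(v)\int_0^\infty e^{-\sigma}\alpha\sigma^{\alpha-1}\,d\sigma\le f(v),$$
because the gamma function is at most $1$ on $[1,2]$.

Now let $c\le\lambda$, and write $K=K_{c+1}$.

*Step 1: the links are bounded by the total.* For $j\notin J$, all footprints in $A\cap B_j$ contain $J\cup\{j\}$. The induction hypothesis and (3) give
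$$\frac1t\sum_{j\notin J}\mathcal I(f_j)\le Kf(A)\tag{4}$$
for every polymatroid $f$ on $A$.

*Step 2: separation of scales.* Define
$$\Lambda(\sigma)=\frac1t\sum_{j\notin J}\mathbb E f_j(A\cap B_j\cap Z_\sigma),\qquad\varphi(a)=f(A)-\mathbb E f(A\cap Z_a).$$
Both functions are polynomials in the inclusion probability, so they are smooth. The function $\Lambda$ is non-increasing with limit $0$. The function $\varphi$ is non-decreasing with $\varphi(0)=0$.

Fix $a>0$, and let $V$ be an independent copy of $A\cap Z_a$. Apply (4) to the polymatroid $f'=f(\,\cdot\mid V)$. Its total is $f'(A)=f(A)-f(V)$, and its links satisfy
$$f'_j(X)=f_j(X\mid V\cap B_j)\ge\max\{0,\ f_j(X)-f_j(V\cap B_j)\}.$$
Averaging over $V$ gives
$$\int_0^{\min\{a,L\}}\big(\Lambda(\sigma)-\Lambda(a)\big)\,m(d\sigma)\le K\varphi(a).$$

Put $w(u)=\min\{u,L\}^{-\alpha}$. After exchanging the order of integration, the last inequality reads
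$$\int_0^a\frac{-\Lambda'(u)}{w(u)}\,du\le K\int_0^a\varphi'(u)\,du .$$
It holds for every $a\in(0,\infty]$, and both integrands are non-negative.

Since $w$ is positive and non-increasing, it is a non-negative mixture of indicator functions of intervals $(0,a)$. Taking the same mixture of these inequalities yields
$$\frac1t\sum_{j\notin J}f(A\cap B_j\mid A\setminus B_j)=\Lambda(0)\le K\int_0^\infty\varphi'(u)\,w(u)\,du.\tag{5}$$
The same argument applies to the restriction of $f$ to any subset of $A$.

*Step 3: integration.* Let
$$U(x,\sigma)=\mathbb E f(A\cap W_x\cap Z_\sigma),\qquad e_x(s)=-\partial_sU(x,s)\ge0 .$$
Note that $\int_0^\infty e_x(s)\,ds=U(x,0)$.

Use (2) with $A\cap Z_\sigma$ in place of $A$ to compute $-\partial_xU(x,\sigma)$. Each of the $c$ helpers in $J$ contributes $U(x,\sigma)/t\le U(x,0)/t$.

For the other helpers, apply (5) to the set $A\cap W_x\cap Z_\sigma$ and take expectations. The intersection of $Z_\sigma$ with an independent copy of $Z_u$ is distributed as $Z_{\sigma+u}$. The expected value of the corresponding $\varphi(u)$ is therefore $U(x,\sigma)-U(x,\sigma+u)$. We obtain
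$$-\partial_xU(x,\sigma)\le K\int_\sigma^\infty e_x(s)\,w(s-\sigma)\,ds+\frac ct\,U(x,0).\tag{6}$$

For $0<s\le L$, the beta integral gives
$$\int_0^sw(s-\sigma)\,m(d\sigma)=\alpha\int_0^s\sigma^{\alpha-1}(s-\sigma)^{-\alpha}\,d\sigma=\kappa .$$
For $s>L$, the corresponding integral over $[0,L]$ is at most $\kappa$, since $w(s-\sigma)\le w(L-\sigma)$.

Integrating (6) against $m$ on $[0,L]$ now gives
$$-\frac d{dx}\int_0^LU(x,\sigma)\,m(d\sigma)\le\Big(\kappa K+\frac{cL^\alpha}t\Big)U(x,0)\le K_c\,U(x,0).$$
Finally, integrate over $x\in[0,\infty)$. The left side becomes $\mathcal I(f)$, and the right side becomes $K_c\mathcal D(f)$. ∎
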